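# Density estimation from expand-and-sparsify codes alone: how small can the expansion be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify code records which $k$ of $m$ random linear measurements of a point $x\in\mathcal S^{d-1}$ are largest. Sinha and Tosh (2026) estimate a density at the minimax $\ell_\infty$ rate from the codes of $n$ samples, without using the projection, at width $m=\Theta(n)$. We study the smallest width at which this is possible. We fix $d$ and consider $\beta$-Hölder densities, $0<\beta\le1$, that are bounded away from zero.

For $d\ge4$, width $n^{1/(2\beta+d-1)+o(1)}$ suffices. Here $k$ is a fixed fraction of $m$, and the estimator is neither linear nor known to be efficient. No choice of $k$ gives a smaller exponent, even if the projection is revealed. For $d=2$, linear width is necessary for every $k$ if the density may be chosen after the projection. For $d=3$, sublinear width suffices. The main step is a rigidity theorem: for $d\ge4$, the codes determine the projection, up to a Möbius transformation, far more precisely than any one code determines its input.

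## 1 Introduction

A neuron that reads a sparse sensory code sees only which of its inputs fire. It has access neither to the stimulus nor to the random wiring that produced the code. This is the situation downstream of the Kenyon cells in the fly's olfactory system. The expand-and-sparsify model of such circuits projects the stimulus onto $m$ random directions and keeps the identities of the $k$ largest projections (Dasgupta and Tosh, 2020).

Sinha and Tosh (2026) showed that these codes support density estimation at the minimax rate. Their estimator uses only the codes of the sample and of the query. We call such estimators *blind*. The difficulty for a blind estimator is that a firing frequency measures density multiplied by the unknown volume of a response region. Sinha and Tosh replace each volume by its mean and take $m=\Theta(n)$, which amounts to one neuron per observation.

We determine how far this width can be reduced. The answer depends on the dimension. Our contributions, for $\beta$-Hölder densities bounded away from zero, are as follows.

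- For $d\ge4$ and $k$ proportional to $m$, a nonlinear blind estimator attains the minimax rate at width $n^{1/(2\beta+d-1)+o(1)}$ (Theorem 5.4). For $\beta>1/2$, the whole layer is smaller than the number of *active* units used by Sinha and Tosh.
- This exponent is optimal over all $k$ and all estimators based on the codes, including those that know the projection (Theorem 5.6).
- For $d=2$, no blind estimator attains the minimax rate with $m=o(n)$, when the density may depend on the projection (Theorem 5.7). Knowing the projection would reduce the width to $\tilde O(n^{1/(2\beta+1)})$.
- An explicit blind estimator attains the minimax rate at width $\tilde O(n^{(2\beta+1)/(2\beta+d-1)})$ in every dimension (Theorem 5.1). Thus only the circle forces linear width.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the main estimator, Section 5 gives the bounds, and Section 6 discusses limitations. Complete proofs are in the appendices.

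## 2 Related work

**Expand-and-sparsify representations.** The closest work is Sinha and Tosh (2026), whose linear width is the only bound we know of for minimax blind density estimation. Dasgupta and Tosh (2020) study approximation by linear readouts. Their lower bound finds a large set on which the code is constant, and Theorem 5.6 uses the same elementary idea. Theorem 5.1 adapts the known fact that Hamming distances between random sign codes approximate distances between inputs (Plan and Vershynin, 2014; Oymak and Recht, 2015).

**Geometry from combinatorial data.** Curto and Itskov (2008) proposed recovering a stimulus space from sets of co-firing neurons with unknown receptive fields. Von Luxburg and Alamgir (2013) study density estimation from unweighted neighbor graphs. Goaoc et al. (2018) prove a projective rigidity theorem for planar order types.

**Ordinal embedding.** Recovering both inputs and projection vectors from comparisons is called unfolding. Arias-Castro, Berenfeld and Kane (2023) prove consistency from complete rankings and note the absence of error rates. Coda and Arias-Castro (2026) treat the sphere. We observe only top-$k$ sets, which have a larger symmetry group, and we need a rate. Our coarse recovery step follows the compactness approach of this literature, which goes back to Kleindessner and von Luxburg (2014). The idea that near ties govern the precision of ordinal data appears in Ellenberg and Jain (2019).

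**Density estimation.** The $\ell_\infty$ minimax rate is classical (Khas'minskii, 1979). Our selection step is a minimum distance estimate in the manner of Yatracos (1985).

## 3 Notations

Write $\mathcal S=\mathcal S^{d-1}$ and $D=d-1$. Let $\nu$ be the uniform probability measure on $\mathcal S$, and let $B(x,\rho)$ be the Euclidean ball intersected with $\mathcal S$. Fix $\beta\in(0,1]$, $L>0$ and $f_{\min}\in(0,1)$. The class $\mathcal F$ consists of the densities with respect to $\nu$ that satisfy
$$f\ge f_{\min},\qquad |f(x)-f(y)|\le L\|x-y\|^\beta .$$
Put
$$r=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+D)},\qquad \lambda=\frac{\log m}{m},\qquad K(u)=(1-u)_+ .$$
The minimax rate is $r^\beta$.

In the upper bounds, $k=\lfloor\alpha m\rfloor$ for a fixed $\alpha\in(0,1/2)$. The lower bounds allow any $1\le k<m$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on fixed parameters but not on $n$ or $m$. The notation $\tilde O$ also hides logarithms. We write $P\phi=\int\phi\,dP$.

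## 4 Blind density estimation

A *configuration* is a list $\Theta=(\theta_1,\dots,\theta_m)\in\mathcal S^m$, and $\|\Theta-\Theta'\|_\infty=\max_j\|\theta_j-\theta_j'\|$. The *score* of unit $j$ at $x$ is $\langle\theta_j,x\rangle$. The code $h^\Theta(x)\in\{0,1\}^m$ marks the $k$ largest scores, with ties broken by index. The threshold $t^\Theta(x)$ is the $k$th largest score. We drop the superscript for the true configuration. Let $P_{\Theta,g}$ be the law of $h^\Theta(X)$ when $X$ has density $g$.

The experiment has three stages:

1. The $\theta_j$ are drawn independently from $\nu$.
2. A density $f\in\mathcal F$ is chosen, possibly depending on $\Theta$.
3. Points $X_1,\dots,X_n$ are drawn independently from $f$, and $Z_i=h(X_i)$ are observed.

A *blind estimator* computes a function $\hat F$ on $\{0,1\}^m$ from $Z_1,\dots,Z_n$. Its estimate is $\hat f=\hat F\circ h$. "With high probability" means with probability tending to one, uniformly over the choice of $f$. Thus one projection must serve every density. The analysis of Sinha and Tosh also has this form, since its conditions on $\Theta$ do not involve $f$.

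**Regular configurations.** Let $A(x,\tau)=\{\theta\in\mathcal S:\langle\theta,x\rangle\ge\tau\}$ and $\Phi(\tau)=\nu(A(x,\tau))$. Define $t_0\in(0,1)$ by $\Phi(t_0)=\alpha$. A configuration with empirical measure $\nu_m$ is *regular* if
$$|\nu_m(E)-\nu(E)|\le C_0\big(\sqrt{\lambda\nu(E)}+\lambda\big)\tag{1}$$
for every Boolean combination $E$ of three open or closed caps. These sets form a VC class. By the relative VC inequality (Bousquet et al., 2004), for a suitable $C_0=C_0(d)$ a random configuration is regular except with probability $m^{-3}$.

Put $q^\Theta(z)=m^{-1}\sum_jz_j\theta_j$.

**Lemma 4.1.** *There is a constant $\kappa>0$ such that, for large $m$, regular $\Theta$ and all $x,y\in\mathcal S$, with $\rho=\|x-y\|$:*

*(a) $|t(x)-t_0|\lesssim\sqrt\lambda$ and $|t(x)-t(y)|\lesssim\sqrt{\lambda\rho}+\lambda$;*

*(b) $m^{-1}\|h(x)-h(y)\|_1=\kappa\rho+O(\rho^2+\sqrt{\lambda\rho}+\lambda)$;*

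*(c) $c\rho-C\lambda\le\|q^\Theta(h(x))-q^\Theta(h(y))\|\le C(\rho+\lambda)$.*

**A hidden symmetry.** Let $\Lambda$ be a linear map of $\mathbb R^d\times\mathbb R$ that preserves the form $\|x\|^2-\tau^2$ and the upper light cone. It defines a Möbius map $M$ of $\mathcal S$ by $(M\theta,1)\propto\Lambda(\theta,1)$. If $(x',\tau')=\Lambda(x,t(x))$, then $\langle M\theta,x'\rangle-\tau'$ and $\langle\theta,x\rangle-t(x)$ have the same sign. Hence
$$h^{M\Theta}(Tx)=h^\Theta(x),\qquad\text{where }Tx=x'/\|x'\|.\tag{2}$$
So $\Theta$ and $M\Theta$ produce the same set of codes, although they assign different volumes to them.

Let $M_b$ correspond to the exponential of $(x,\tau)\mapsto(\tau b,\langle b,x\rangle)$. Every Möbius map is $RM_b$ with $R$ orthogonal and $b\in\mathbb R^d$, and $\|b\|$ is subadditive under composition.

**The estimator.** A configuration $\Theta'$ *fits* a list of codes if it is regular and each of the codes lies in the range of $h^{\Theta'}$. For a map $q$ from codes to $\mathbb R^d$, let $\mathcal T_q$ be the set of functions $\varphi\circ q$ with $\varphi$ 1-Lipschitz and $|\varphi|\le1$. Put
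$$\operatorname{dist}_q(P,Q)=\sup_{\phi\in\mathcal T_q}(P-Q)\phi .$$
The algorithm uses a small constant $b_0$ and an accuracy $\delta$, specified in Appendix B.4.

> **Algorithm 1.**
>
> 1. Find $\hat\Theta$ that fits the first half of the codes. If there is none, return $\hat F=1$. Put $q=q^{\hat\Theta}$, and let $P_n$ be the empirical law of the second half.
> 2. For $a$ in a minimal $\delta$-net of $\{\|a\|\le b_0\}$, put $\Theta_a=M_a\hat\Theta$ and $\mathcal H_a=\{P_{\Theta_a,g}:g\in\mathcal F\}$. For each pair $a,a'$, choose $\phi_{aa'}\in\mathcal T_q$ maximizing $\inf\{(P-Q)\phi:P\in\mathcal H_a,\ Q\in\mathcal H_{a'}\}$.
> 3. Choose $\hat a$ and $\hat P\in\mathcal H_{\hat a}$ minimizing $\max_{a,a'}|(\hat P-P_n)\phi_{aa'}|$.
> 4. With $K_z(z')=K(\|q(z')-q(z)\|/r)$, return $\hat F(z)=P_nK_z\,/\,P_{\Theta_{\hat a},1}K_z$, or $1$ if the denominator vanishes.

Step 1 recovers the projection up to the symmetry, and steps 2 and 3 resolve the symmetry. Step 4 divides an observed mass by a reconstructed volume.

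## 5 Density estimation rates

### 5.1 An explicit estimator in every dimension

Hamming distances already give sublinear width for $d\ge3$, without any reconstruction of $\Theta$.

**Theorem 5.1.** *Let $d\ge2$, $m=\lceil r^{-(2\beta+1)}\log n\rceil$ and $k=\lfloor\alpha m\rfloor$. Put $V=\int K(\|x-y\|/r)\,d\nu(y)$, which does not depend on $x$. With high probability, the blind estimator*
$$\hat F(z)=\frac1{nV}\sum_{i=1}^nK\Big(\frac{\|Z_i-z\|_1}{\kappa mr}\Big)$$
*satisfies $\|\hat f-f\|_\infty\le Cr^\beta$.*

For $d=2$ this width is exactly $n$.

### 5.2 The optimal exponent for $d\ge4$

At the optimal width, the bandwidth $r$ is close to $1/m$. To know volumes at this scale with relative error $r^\beta$, we will need the $\theta_j$ to precision about $r^{1+\beta}$. For Lipschitz densities this is nearly $m^{-2}$, whereas a code typically locates its input only to within $1/m$.

**Theorem 5.2 (rigidity).** *Let $d\ge4$, $m\to\infty$ and $k=\lfloor\alpha m\rfloor$. Fix $\zeta\in(0,1)$ and $b_0>0$, and suppose that*
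$$\delta_*:=m^\zeta\max\{m^{-2},(nm^D)^{-1/d}\}\le1/m.$$
*With high probability, every $\Theta'$ that fits $Z_1,\dots,Z_n$ satisfies $\|RM_b\Theta'-\Theta\|_\infty\le\delta_*$ for some orthogonal $R$ and some $\|b\|\le b_0$.*

*Proof sketch.* At rare sample points, $d+1$ scores nearly tie at the threshold. Each such code imposes an almost exact linear inequality on $\Theta'-\Theta$. When two of the tied units are close together, the inequality compares their errors. These comparisons form a graph of bounded diameter, which forces the normalized errors to converge to a continuous vector field. The remaining inequalities make this field conformal. ∎

The set of codes cannot determine $b$, but their frequencies can. The Jacobian of the map $T$ in (2) contains a derivative of the rough function $t$, and a Hölder density cannot imitate it.

**Lemma 5.3.** *Let $d\ge4$, $k=\lfloor\alpha m\rfloor$ and $m^{-1+c}\le\ell\le m^{-c}$, where $m\to\infty$. If $b_0$ is a small enough constant, the following holds with high probability. Let $q$ be any map satisfying the bounds of Lemma 4.1(c), let $\|b\|\le2b_0$, and let $g,g'\in\mathcal F$. If $\operatorname{dist}_q(P_{\Theta,g},P_{M_b\Theta,g'})\le\epsilon$, then*
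$$\|b\|\lesssim\sqrt{m\ell}\,\big(\ell^\beta+\epsilon/\ell\big)\log m .$$

These two results lead to the main theorem.

**Theorem 5.4.** *Let $d\ge4$ and fix $\eta\in(0,1/2]$. Take*
$$m=\Big\lceil(n/\log n)^{\frac{1+\eta}{2\beta+d-1}}\Big\rceil,\qquad k=\lfloor\alpha m\rfloor .$$
*With high probability, Algorithm 1 satisfies*
$$\|\hat f-f\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d-1}}.$$

*Remark 5.5.* If $\Theta$ is known, one can run step 4 with $\hat\Theta=\Theta_{\hat a}=\Theta$. The last part of Appendix B.4 then gives the same rate for every $d\ge2$ with $m=\lceil Cr^{-1}\log n\rceil$.

### 5.3 Lower bounds on the width

**Theorem 5.6.** *Let $d\ge2$ and $1\le k<m$. For every estimator $\hat f$ computed from $\Theta$ and the codes, there is a fixed $f\in\mathcal F$ such that $\|\hat f-f\|_\infty\ge cm^{-\beta}$ with probability at least $1/4$.*

The minimax rate therefore requires $m\gtrsim(n/\log n)^{1/(2\beta+d-1)}$. On the circle, blind estimators need much more.

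**Theorem 5.7.** *Let $d=2$, $m=o(n)$ and $1\le k<m$. For every blind estimator and every constant $C_*$, one can choose $f\in\mathcal F$, depending on $n$ and $\Theta$, so that*
$$\Pr\big(\|\hat f-f\|_\infty\le C_*r^\beta\big)\to0 .$$

*Proof sketch.* On the circle, the length of the set with a given code is the average of two spacings that are $k$ positions apart. A density that is nearly periodic under this shift can be imitated by rescaling the spacings. The pigeonhole principle gives many such densities for every $k$, and Fano's inequality applies. ∎

## 6 Conclusions and limitations

For $d\ge4$, not knowing the projection leaves the optimal width exponent unchanged. On the circle it raises the exponent from $1/(2\beta+1)$ to $1$. For $d=3$ our bounds place the exponent between $1/(2\beta+2)$ and $(2\beta+1)/(2\beta+2)$, and we have not determined it.

The results are asymptotic in fixed dimension. Algorithm 1 needs noiseless codes and a density bounded below, and we give no efficient implementation of it. The upper bounds keep $k/m$ fixed, although it may be arbitrarily small. Theorem 5.7 uses a density that depends on $\Theta$, and we do not prove it for densities fixed in advance. We have not treated mode estimation.

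## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

By (1), only $O(\log m)$ scores can tie, so $\nu_m(A(x,t(x)))=\alpha+O(\lambda)$. Near $t_0$, the function $\Phi$ is smooth with negative derivative. Also, for $\tau$ near $t_0$,
$$\nu\big(A(x,\tau)\triangle A(y,\tau)\big)=\kappa(\tau)\rho+O(\rho^2)\tag{3}$$
with $\kappa(\cdot)$ smooth and positive. The left side is of order $\rho$ for all $\rho\le2$.

(a) The first bound follows from (1) applied to $A(x,t(x))$. For the second, the two set differences of $A(x,t(x))$ and $A(y,t(x))$ have equal measure $O(\rho)$. Hence $\nu_m(A(y,t(x)))=\alpha+O(\sqrt{\lambda\rho}+\lambda)$. The band between $A(y,t(x))$ and $A(y,t(y))$ therefore has empirical measure $O(\sqrt{\lambda\rho}+\lambda)$. By (1), its true measure obeys the same bound.

(b) Apply (1) to $A(x,t(x))\triangle A(y,t(y))$, and use (a) and (3), with $\kappa=\kappa(t_0)$.

(c) The upper bound follows from (b). For the lower bound we may assume that $\rho/\lambda$ exceeds a large constant. Both codes have $k$ ones, so
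$$\langle q^\Theta(h(x))-q^\Theta(h(y)),x-y\rangle=\frac1m\sum_j\big(h_j(x)-h_j(y)\big)\big(\langle\theta_j,x\rangle-t(x)-\langle\theta_j,y\rangle+t(y)\big).$$
Every summand is nonnegative. For small $c$, the set $A(x,t(x)+c\rho)\setminus A(y,t(y))$ has measure $\gtrsim\rho$ by (a). It thus contains $\gtrsim m\rho$ units, each contributing at least $c\rho$ to the sum. The inner product is $\gtrsim\rho^2$, and Cauchy–Schwarz finishes the proof. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

Here $\lambda\lesssim r^{2\beta+1}$. By Lemma 4.1(c), the weight $K(\|h(x)-h(y)\|_1/(\kappa mr))$ vanishes unless $\|x-y\|\le Cr$. By part (b), it differs there from $K(\|x-y\|/r)$ by $O(r+\sqrt{\lambda/r})=O(r^\beta)$. Since $V\asymp r^D$, the mean of $\hat f(x)$ given a regular $\Theta$ is $f(x)+O(r^\beta)$.

A code is determined by the signs of $\binom m2$ linear forms, so $h$ takes $O(m^{2d})$ values. Bernstein's inequality and a union bound over these values bound the deviation from the mean by $C\sqrt{\log n/(nr^D)}=Cr^\beta$. ∎

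### B.2 Proof of Theorem 5.2

Put $s=m^{-\zeta/2}\delta_*$, so that
$$s\le1/m,\qquad m^2s\ge m^{\zeta/2},\qquad nm^Ds^d\ge m^{2\zeta}.\tag{4}$$

Let $S(x)=\{\theta\in\mathcal S:\langle\theta,x\rangle=t_0\}$. A *pattern* consists of $x_0\in\mathcal S$ and $p_1,\dots,p_{d+1}\in S(x_0)$ with three properties:

- Any $d$ of the $p_a$ are affinely independent.
- Any three of the $p_a$, together with $x_0$, are linearly independent.
- The unique relation $\sum\gamma_ap_a=0$, $\sum\gamma_a=0$ with $\gamma_1=1$ has $\gamma_2<0$.

The first two properties are generic because $d\ge4$, and the third can be arranged by relabeling. No $\gamma_a$ vanishes. Exchanging $p_1$ and $p_2$ gives the *reversed* pattern, whose relation is the original one divided by $\gamma_2$.

Fix a pattern and a small $\epsilon>0$. Call $x\in B(x_0,\epsilon)$ an *$(i,j)$-tie* if there are units $j_1=i,\ j_2=j,\ j_3,\dots,j_{d+1}$ such that, for each $a$,
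$$\theta_{j_a}\in B(p_a,\epsilon),\qquad|\langle\theta_{j_a},x\rangle-t(x)|\le2s,\qquad h_{j_a}(x)=1\iff\gamma_a>0 .$$

**Lemma B.1.** *There is $\epsilon'\in(0,\epsilon)$ such that, with high probability, for all $\theta_i\in B(p_1,\epsilon')$ and $\theta_j\in B(p_2,\epsilon')$, the set of $(i,j)$-ties has measure at least $m^{D-1}s^d/\log^Cm$.*

*Proof.* **Conditioning.** Put $w=(\log m)^3/m$. Generate $\theta_l$ by drawing a center $\bar\theta_l$ from $\nu$ and then a uniform point of $B(\bar\theta_l,w)$. Call $l$ *free* if $\bar\theta_l\in B(p_a,\epsilon/2)$ for some $a\ge3$. The units $i,j$ in the statement are not free.

Condition on all centers and on the positions of all units that are not free. With high probability, the centers form a regular configuration, and the conditional probability that $\Theta$ is irregular is at most $1/m$. Assume both, and let $\bar t$ be the threshold of the centers.

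Let $\mu(x,\tau)$ be the conditional mean number of scores at $x$ that exceed $\tau$. By (1), moving $(x,\tau)$ by $O(1/m)$ changes $\mu$ by $O(\log m)$. Moreover, $\mu$ lies between the numbers of center scores exceeding $\tau+w$ and $\tau-w$. A band of width $w$ near level $t_0$ contains $\asymp\log^3m$ centers. Consequently
$$|\mu(x,\tau)-k|\lesssim\log m\quad\Longrightarrow\quad|\tau-\bar t(x)|\le2w.\tag{5}$$

**Trial boxes.** Choose a unit vector $e\perp x_0,p_1,p_2$ with $\langle e,p_a\rangle\ne0$ for all $a\ge3$. Let $\Pi$ project onto the $(d-4)$-dimensional orthogonal complement of $x_0,p_1,p_2,e$. For fixed $i,j$, use the coordinates
$$g=\langle\theta_i-\theta_j,x\rangle,\qquad\tau=\tfrac12\langle\theta_i+\theta_j,x\rangle,\qquad u=\langle e,x\rangle,\qquad\xi=\Pi x .$$
They form a uniformly bi-Lipschitz chart on $B(x_0,\epsilon)$, in which $\partial x/\partial u=e+O(\epsilon)$. We work in a coordinate cube about $(0,t_0,0,0)$ whose side is a small multiple of $\epsilon$. This cube lies in the chart when $\epsilon'$ is small enough.

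Let $C_1$ be a large constant. Take $u\in C_1w\mathbb Z$ and $\xi\in m^{-1}\mathbb Z^{d-4}$ in the middle half of the cube. As $\tau$ crosses the cube with $g=0$, the mean $\mu(x,\tau)$ passes from above $k$ to below $k$. Choose a point $x_{u\xi}$ on this path with $|\mu-k|\lesssim\log m$. Let $Q_{u\xi}$ be the box where $0<g<s$ and the other coordinates are within $1/(3m)$ of those of $x_{u\xi}$. These boxes are disjoint, and each has measure $\asymp sm^{1-D}$.

**Independence.** Fix $\xi$, and consider $x=x_{u\xi}$ and $x'=x_{u'\xi}$, with coordinates $\tau$ and $\tau'$. By (5) and Lemma 4.1(a),
$$|\tau-\tau'|\le5w+\|x-x'\|/\log m .$$
It follows that $|\tau-\tau'|=O(w)+o(|u-u'|)$ and
$$x-x'=(u-u')(e+O(\epsilon))+O(w).$$
Every free unit has $|\langle\bar\theta_l,e\rangle|\ge c$. For large $C_1$, it therefore satisfies $|\langle\bar\theta_l,x_{u\xi}\rangle-\tau(x_{u\xi})|\le2w$ for at most one $u$. Call it *relevant* to that box. On every other box with this $\xi$, the conditioning determines whether its score exceeds $\tau(x)$.

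**One box.** By (1), each cap $B(p_a,\epsilon/2)$ with $a\ge3$ contains $\asymp mw$ centers whose score at $x_{u\xi}$ is within $cw$ of $\tau(x_{u\xi})$. For small $c$ and $x\in Q_{u\xi}$, the score of each such unit has density $\gtrsim1/w$ near $\tau(x)$. It also exceeds $\tau(x)$ with probability bounded away from $0$ and $1$.

Select one such unit $j_a$ for each $a\ge3$. Let $Y_{u\xi}$ be the measure of the set of $x\in Q_{u\xi}$ at which exactly $k$ scores exceed $\tau(x)$ and
$$\operatorname{sign}(\gamma_a)\big(\langle\theta_{j_a},x\rangle-\tau(x)\big)\in(0,s)\qquad(a\ge3).$$
All these points are $(i,j)$-ties. The variable $Y_{u\xi}$ depends only on relevant units, so for fixed $\xi$ the $Y_{u\xi}$ are independent.

For a given $x$, the $D$ displayed conditions have probability $\gtrsim(s/w)^D$. The number of remaining scores above $\tau(x)$ is a sum of independent Bernoulli variables. Its variance is $\asymp\log^3m$, and its mean is within $O(\log m)$ of the required value. For any such sum $N$ with variance $v$, Platonov's local limit theorem (see Pitman, 1997) states that
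$$\sup_{l\in\mathbb Z}\Big|\sqrt{2\pi v}\,\Pr(N=l)-e^{-(l-\mathbb EN)^2/(2v)}\Big|\le C/\sqrt v .$$
The required value thus has probability $\gtrsim(mw)^{-1/2}$. Integrating over the box gives $\mathbb EY_{u\xi}\ge ms^d/\log^Cm$.

On the other hand, $Y_{u\xi}\lesssim s^D$ always. Indeed, the $D$ vectors $\theta_{j_a}-\theta_{j}$ with $a\ge3$ are uniformly linearly independent, and each has inner product $O(s)$ with every point counted.

**Summation.** There are $\asymp1/w$ values of $u$. By Chernoff's bound, $\sum_uY_{u\xi}\ge m^2s^d/\log^Cm$ except with probability $\exp(-m^2s/\log^Cm)$. By (4), we may take a union bound over $i,j,\xi$. Summing over the $\asymp m^{d-4}$ values of $\xi$ proves the lemma. ∎

Take $\epsilon'$ to work for both the pattern and its reverse. For $a=1,2$, let $V_a$ be the set of units in $B(p_a,\epsilon')$. For $i\in V_1$ and $j\in V_2$, draw an arc $i\to j$ if some sample point is an $(i,j)$-tie. Draw $j\to i$ if some sample point is a $(j,i)$-tie for the reversed pattern.

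**Lemma B.2.** *With high probability, $|V_1|,|V_2|\asymp m$ and this directed graph has diameter at most $2/\zeta+3$.*

*Proof.* Condition on a regular $\Theta$ satisfying Lemma B.1 for both patterns. Regularity gives the sizes. It also shows that any point is a tie for $O(\log^2m)$ pairs.

Use only a Poisson$(n/2)$ number of the samples, and assign each one uniformly to one of the arcs it produces, if there are any. The resulting arcs are independent. By $f\ge f_{\min}$, Lemma B.1 and (4), each is present with probability at least $m^{\zeta-1}$.

Explore outgoing arcs from any vertex, keeping $\lceil m^{\min(l\zeta/2,\,1-\zeta/2)}\rceil$ new vertices in layer $l$. By Chernoff's bound, each step succeeds except with probability $\exp(-cm^{\zeta/2})$. A layer of size $m^{1-\zeta/2}$ has arcs to every vertex on the opposite side, except with probability $m\exp(-m^{\zeta/2})$. Two consecutive such layers reach both sides. Finally, take a union bound over starting vertices. ∎

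**Lemma B.3.** *Let $U$ be a continuous tangent vector field on $\mathcal S$. Suppose that, for every $x$, the function $\theta\mapsto\langle U(\theta),x\rangle$ agrees on $S(x)$ with an affine function. Then $U$ generates a flow of Möbius maps.*

*Proof.* The hypothesis is linear and invariant under rotations. Averaging the rotates of $U$ against smooth approximate identities on $SO(d)$ gives smooth solutions that converge uniformly to $U$. The Möbius generators form a finite-dimensional space, so we may assume $U$ is smooth.

Fix $\theta$ and orthonormal tangent vectors $e,v$. Put $x_\pm=t_0\theta\pm(1-t_0^2)^{1/2}v$ and $c_0=t_0(1-t_0^2)^{-1/2}$. The geodesic of $S(x_\pm)$ through $\theta$ with velocity $e$ has acceleration $-\theta\pm c_0v$, which does not depend on $e$. So the second derivative of an affine function along it does not depend on $e$.

The second derivative of $U$ along this curve is $U_{ee}\pm c_0\partial_vU$, where $U_{ee}$ is the second derivative along the great circle with velocity $e$. Hence both numbers $\langle U_{ee},x_\pm\rangle$ are independent of $e\perp v$. Adding them and using $t_0\ne0$ shows the same for $\langle U_{ee},\theta\rangle$. Since $D\ge3$, any two tangent vectors have a common orthogonal $v$. Thus $\langle U_{ee},\theta\rangle$ is the same for all unit tangent vectors $e$.

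Differentiating $\langle U(\theta),\theta\rangle=0$ twice gives $\langle U_{ee},\theta\rangle=-2\langle\partial_eU,e\rangle$. The symmetrized covariant derivative of $U$ is therefore a multiple of the metric, so the flow of $U$ is conformal. By Liouville's theorem, conformal diffeomorphisms of a sphere of dimension at least three are Möbius maps. ∎

*Proof of the theorem.* Suppose the conclusion fails with probability bounded away from zero along a subsequence. We will use Lemma B.2 for countably many patterns and values of $\epsilon$, all chosen independently of the data. By diagonalization and Borel–Cantelli, pass to a subsequence along which, almost surely, each of these events eventually holds, $\Theta$ is eventually regular, and the sample becomes dense.

Fix such an outcome at which the conclusion fails infinitely often, and fix configurations $\Theta'$ for which it fails. Write $Z_i=h^{\Theta'}(X_i')$. The rest of the argument is deterministic, and we pass to further subsequences freely.

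**Coarse recovery.** Write $\nu(A(x,t_0)\triangle A(y,t_0))=G(\|x-y\|)$. The function $G$ is continuous, nondecreasing, and strictly increasing near zero. Both configurations are regular, so uniformly in $i,l$,
$$G(\|X_i-X_l\|)=m^{-1}\|Z_i-Z_l\|_1+o(1)=G(\|X_i'-X_l'\|)+o(1).$$
A Hausdorff limit of the sets $\{(X_i,X_i')\}_i$ is therefore the graph of a map of $\mathcal S$ that preserves all small distances. Such a map is orthogonal on each small cap, and hence globally.

After undoing this map, $X_i'=X_i+o(1)$ uniformly. For each $j$, the caps $A(\theta_j,t_0)$ and $A(\theta_j',t_0)$ then contain the same sample points, apart from points within $o(1)$ of their boundaries. Since the sample becomes dense, $\|\Theta'-\Theta\|_\infty\to0$.

**Normalization.** The units also become dense, so any Möbius maps with $\|M\Theta'-\Theta\|_\infty\to0$ tend to the identity. In particular, this distance attains its minimum $V$ over $M$, and the minimizer eventually has $\|b\|\le b_0$. Failure of the conclusion means $V>\delta_*$, so $s/V\to0$.

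Replace $\Theta'$ by the minimizing $M\Theta'$. By (2), we still have $Z_i=h^{\Theta'}(X_i')$ for points $X_i'=X_i+o(1)$. Put
$$u_j=(\theta_j'-\theta_j)/V,\qquad\text{so that }\|u_j\|\le1 .$$

**The inequality from a tie.** Let a sample point $X$ be a tie with units $j_a$. The projections of the $\theta_{j_a}$ onto $X^\perp$ have an affine dependence $\tilde\gamma=\gamma+O(\epsilon)$, with the same signs as $\gamma$. Their scores agree to within $4s$, so $\sum_a\tilde\gamma_a\theta_{j_a}=O(s)$.

Since $\Theta'$ produces the same code at $X'$, each term $\tilde\gamma_a(\langle\theta'_{j_a},X'\rangle-t^{\Theta'}(X'))$ is nonnegative. Summing and dividing by $V$ gives
$$\sum_a\gamma_a\langle u_{j_a},x_0\rangle\ge-C\epsilon-o(1),\tag{6}$$
where $C$ depends only on the pattern.

**Equicontinuity.** Fix $p_1\in\mathcal S$, $x_0\in S(p_1)$ and a small $\omega>0$. Choose $p_3,\dots,p_{d+1}$ generically. Then choose a generic $p_2$ so close to $p_1$ that $\|\gamma-(1,-1,0,\dots,0)\|_1\le\omega$. Finally, choose $\epsilon$ so that $C\epsilon\le\omega$ in (6), for this pattern and its reverse.

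Every arc $i\to j$, in either direction between $V_1$ and $V_2$, now gives $\langle u_i-u_j,x_0\rangle\ge-O(\omega)$ with an absolute constant. Summing along the paths of Lemma B.2 yields
$$|\langle u_i-u_{i'},x_0\rangle|=O(\omega/\zeta)\qquad(i,i'\in V_1).$$
Repeat this for the $d$ vertices $x_0$ of a regular simplex in $S(p_1)$, which form a basis of $\mathbb R^d$. The $u_j$ then eventually oscillate by $O(\omega/\zeta)$ on a neighborhood of $p_1$.

For each $\omega$ in a sequence tending to zero, finitely many such neighborhoods cover $\mathcal S$. The Arzelà–Ascoli argument gives a continuous field $U$ and a subsequence with $\max_j\|u_j-U(\theta_j)\|\to0$. The field is tangent because $2\langle u_j,\theta_j\rangle=-V\|u_j\|^2\to0$.

**Conclusion.** Apply (6) to a countable dense set of patterns and their reverses, and let $\epsilon\to0$. This gives $\sum_a\gamma_a\langle U(p_a),x_0\rangle=0$. By continuity, the value of $\langle U(\cdot),x_0\rangle$ at any point of $S(x_0)$ is the affine interpolation of its values at $d$ affinely independent points. Lemma B.3 applies.

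Flowing along $U$ for time $-V$ is therefore a Möbius map. It sends $\theta_j'$ to
$$\theta_j+V(u_j-U(\theta_j))+O(V^2)=\theta_j+o(V)$$
uniformly in $j$. This contradicts the minimality of $V$. ∎

### B.3 Proof of Lemma 5.3

Choose a measurable orthonormal tangent frame on $\mathcal S$, and write $E_x(u)=\exp_x(\ell u)$ for $u\in\mathbb R^D$. Fix a smooth radial probability density $\chi$ supported in the unit ball, and define
$$H(x)=\ell^{-1}\int\nabla^2\chi(u)\,t(E_xu)\,du .$$

**Lemma B.4.** *With high probability, the smallest singular value of $H(x)$ is at least $1/(\sqrt{m\ell}\log m)$ on a set of $x$ of measure at least $1/2$.*

*Proof.* By rotation invariance and Markov's inequality, it suffices to show that, for fixed $x$, the matrix $\sqrt{m\ell}\,H(x)$ converges in law to an almost surely invertible matrix.

We linearize the threshold as in Bahadur (1966). Put $t_*=t(x)$. For $y\in B(x,\ell)$, Lemma 4.1 gives $|t(y)-t_*|\lesssim\sqrt{\lambda\ell}$. Applying (1) to the band between $A(y,t_*)$ and $A(y,t(y))$ yields
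$$|\Phi'(t_0)|\,(t(y)-t_*)=\nu_m(A(y,t_*))-\alpha+O(\lambda^{3/4}\ell^{1/4}).$$
The remainder is $o(\sqrt{\ell/m})$. Since $\int\nabla^2\chi=0$,
$$|\Phi'(t_0)|\sqrt{m\ell}\,H(x)=\frac1{\sqrt{m\ell}}\sum_j\Psi(\theta_j)+o(1),\qquad\Psi(\theta)=\int\nabla^2\chi(u)\,\mathbf 1\{\langle\theta,E_xu\rangle\ge t_*\}\,du .$$
The function $\Psi$ is bounded, is supported on a band of measure $O(\ell)$, and has $\int\Psi\,d\nu=0$.

Condition on $t_*$, which we may assume is $t_0+O(\sqrt\lambda)$. Apart from the unit at the threshold, there are $k-1$ independent uniform points in $A(x,t_*)$ and $m-k$ in its complement. Both groups have intensity $m(1+O(\sqrt\lambda))$ with respect to $\nu$. The normalized sum over them therefore has mean $O(\sqrt{m\ell\lambda})=o(1)$.

Parametrize $\theta$ by its unit tangent direction $\omega$ at $x$ and by $z$, where $\langle\theta,x\rangle=t_*-\ell z\sqrt{1-t_*^2}$. Then
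$$\Psi(\theta)\to\int_{\langle\omega,u\rangle\ge z}\nabla^2\chi(u)\,du=-\bar\chi'(z)\,\omega\omega^\top,$$
where $\bar\chi$ is the one-dimensional marginal of $\chi$. Since $m\ell\to\infty$, Lindeberg's theorem gives a centered Gaussian limit. Its variance against a nonzero symmetric matrix $N$ is a positive multiple of $\int(\omega^\top N\omega)^2d\omega>0$. The limit thus has a density on the symmetric matrices, and is almost surely invertible. ∎

*Proof of Lemma 5.3.* For $M=M_b$, the map in (2) is $Tx=\Gamma_b(x,t(x))$, where $\Gamma$ is smooth in all its variables and
$$\Gamma_b(x,\tau)=x+\tau\,(b-\langle b,x\rangle x)+O(\|b\|^2).$$
The function $t$ is 1-Lipschitz. For small $b_0$, the map $T$ is therefore a bi-Lipschitz homeomorphism. Its derivative is $\partial_x\Gamma_b$ plus the rank-one term $\partial_\tau\Gamma_b\otimes\nabla t$. Its Jacobian is consequently
$$J=J_0+\langle W_0,\nabla t\rangle,\qquad J_0=1+O(\|b\|),\qquad W_0=b-\langle b,x\rangle x+O(\|b\|^2),\tag{7}$$
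with $J_0$ and $W_0$ uniformly Lipschitz in $x$.

By (2), $P_{M_b\Theta,g'}-P_{\Theta,g}$ is the image under $h$ of $\Delta\,d\nu$, where
$$\Delta=(g'\circ T)J-g=G+\langle W,\nabla t\rangle,\qquad G=(g'\circ T)J_0-g,\qquad W=(g'\circ T)W_0 .$$
Both $G$ and $W$ are uniformly $\beta$-Hölder. We have $\|W\|\lesssim\|b\|$ everywhere. Since $g'\ge f_{\min}$, we also have $\|W\|\gtrsim\|b\|$ on a set of measure at least $3/4$.

Let $\psi$ be 1-Lipschitz on $\mathcal S$ with $|\psi|\le1$. For a large constant $C_1$, define
$$\varphi(v)=\min\Big\{1,\ \inf_y\big[\psi(y)+C_1\|v-q(h(y))\|\big]\Big\}.$$
This function is $C_1$-Lipschitz and bounded by one. The lower bound assumed for $q$ gives $|\varphi(q(h(x)))-\psi(x)|\lesssim\lambda$. Hence
$$\Big|\int\psi\Delta\,d\nu\Big|\lesssim\epsilon+\lambda\|\Delta\|_1 .$$

Now let $\chi_0$ be $\chi$ or one of its first partial derivatives. We can write $\int\chi_0(u)\Delta(E_xu)\,du=\ell^{-D}\int\psi_x\Delta\,d\nu$, where $\psi_x$ is bounded, $O(1/\ell)$-Lipschitz and supported in $B(x,\ell)$. Take $\psi=c\ell^{1-D}\int\pm\psi_x\,d\nu(x)$, with signs matching those of these integrals. This gives
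$$\int\Big|\int\chi_0(u)\Delta(E_xu)\,du\Big|\,d\nu(x)\lesssim\frac{\epsilon+\lambda\|\Delta\|_1}{\ell}.\tag{8}$$

For $\chi_0=\chi$, the inner integral is $\Delta(x)+O(\ell^\beta+\|b\|)$. Since $\lambda/\ell\to0$, we obtain $\|\Delta\|_1\lesssim\|b\|+\ell^\beta+\epsilon/\ell$.

For $\chi_0=\partial_1\chi,\dots,\partial_D\chi$, freeze $G$ and $W$ at $x$ and integrate by parts. The vector of inner integrals is $-H(x)W(x)+O(\ell^\beta)$. The lower bounds on $H$ and on $W$ hold together on a set of measure at least $1/4$. Thus (8) gives
$$\frac{\|b\|}{\sqrt{m\ell}\log m}\lesssim\ell^\beta+\frac\epsilon\ell+\frac{\|b\|\log m}{m\ell}.$$
Since $m\ell\ge m^c$, the last term can be absorbed into the left side. ∎

### B.4 Proof of Theorem 5.4

**Parameters.** We have $m\asymp r^{-1-\eta}$. For a small $\sigma>0$, put
$$y=\frac{2\eta}{2+3\beta},\qquad\ell=r^{1+y},\qquad\delta=r^{1+\beta+(\eta+y)/2+\sigma},\qquad\epsilon=\delta\log^2m .$$
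Since $D\ge3$,
$$\max\{m^{-2},(nm^D)^{-1/d}\}\lesssim r^{1+\beta+(1-\beta)/2+3\eta/4},\qquad\sqrt{\log n/n}\le r^{\beta+3/2}.$$
Moreover, $(\eta+y)/2\le\eta(1-0.3\beta)$, which is less than both $1/2$ and $(1-\beta)/2+3\eta/4$. For small $\sigma$ and $\zeta$, Theorem 5.2 therefore gives accuracy $\delta$ from half of the sample.

We also have $0<(\eta-y)/2<\beta$ and $(2\beta+1)y>\eta$. So $\ell$ is admissible in Lemma 5.3, and for small $\sigma$,
$$\sqrt{\log n/n}\le\delta\le\min\{1/m,\ r^{1+\beta+\sigma}\},\qquad\sqrt{m\ell}\,(\ell^\beta+\delta/\ell)\lesssim r^{\beta+\sigma}.\tag{9}$$

**The candidates.** Condition on $\Theta$ and the first half of the sample. Assume that $\Theta$ is regular and that the conclusions of Theorem 5.2 and Lemma 5.3 hold. After rotating the true model, $\|M_{b_*}\hat\Theta-\Theta\|_\infty\le\delta$ for some $\|b_*\|\le b_0$.

In particular $\|\hat\Theta-\Theta\|_\infty\lesssim b_0$. Increments of $q$ and $q^\Theta$ between codes $z,z'$ thus differ by $O(b_0\|z-z'\|_1/m)$. For small $b_0$, Lemma 4.1(b) shows that $q$ also satisfies the bounds of Lemma 4.1(c).

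Rotating a candidate $\Theta_a$ changes neither $\mathcal H_a$ nor $P_{\Theta_a,1}$. We may therefore assume that
$$\|\Theta_a-M_{b(a)}\Theta\|_\infty\lesssim\delta,\qquad\|b(a)\|\le2b_0,$$
with $b(a_*)=0$ for the net point $a_*$ nearest to $b_*$.

**Stability.** Put $\Theta^1=M_{b(a)}\Theta$, and let $h^1$ and $h^2$ be the codes of $\Theta^1$ and $\Theta_a$. We claim that $\|q\circ h^1-q\circ h^2\|\lesssim\lambda$ everywhere, and that for every cap $B$ of radius at least $1/m$,
$$\int_B\|q(h^1(x))-q(h^2(x))\|\,d\nu(x)\lesssim\epsilon\,\nu(B).\tag{10}$$

By covering, it suffices to treat a cap of radius $1/m$. Since $\delta\le1/m$, the two codes can differ on this cap only at units of $\Theta^1$ that lie in one band of width $O(1/m)$. Applying (1) to the preimage of that band under $M_{b(a)}$ shows that there are $O(\log m)$ such units. This proves the pointwise bound.

At each $x$, pair the units active only in $h^1$ with those active only in $h^2$. A pair $(i,j)$ can occur only if $|\langle v,x\rangle|\lesssim\delta$, where $v=\theta_i^1-\theta_j^1$. This happens on a fraction $O(\min\{1,m\delta/\|v\|\})$ of the cap. The pair contributes at most $\|\hat\theta_i-\hat\theta_j\|/m\lesssim(\|v\|+\delta)/m$ to the integrand. Its average contribution is therefore $O(\delta)$. Summing over the $O(\log^2m)$ possible pairs proves (10).

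Taking $B=\mathcal S$ gives
$$\operatorname{dist}_q(P_{\Theta_a,g},P_{M_{b(a)}\Theta,g})\lesssim\epsilon\qquad(g\in\mathcal F).\tag{11}$$

**Selection.** There are polynomially many tests $\phi_{aa'}$, and they do not depend on the second half of the sample. By Hoeffding's inequality, (9) and (11), the law $P_*=P_{\Theta_{a_*},f}$ has objective value $O(\epsilon)$ in step 3, with high probability. So does $\hat P$.

The sets $\mathcal H_a$ and $\mathcal T_q$ are compact, convex and finite-dimensional. By the minimax theorem,
$$\min_{P\in\mathcal H_{\hat a},\,Q\in\mathcal H_{a_*}}\operatorname{dist}_q(P,Q)\le(\hat P-P_*)\phi_{\hat aa_*}\lesssim\epsilon .$$
Put $b=b(\hat a)$. By (11), there are $g,g'\in\mathcal F$ with $\operatorname{dist}_q(P_{\Theta,g},P_{M_b\Theta,g'})\lesssim\epsilon$. Lemma 5.3 and (9) give
$$\|b\|\lesssim r^{\beta+\sigma}\log^3m=o(r^\beta).$$

**The ratio.** Let $z=h(x)$. By the bounds of Lemma 4.1(c), the function $K_z\circ h$ vanishes outside $B(x,Cr)$ and is at least $1/2$ on $B(x,cr)$. Thus $V_z:=P_{\Theta,1}K_z\asymp r^D$. Hölder continuity and the Bernstein argument of Appendix B.1 give, with high probability and for all $x$,
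$$P_nK_z=V_z\big(f(x)+O(r^\beta)\big).$$

By (2) and (7), $P_{M_b\Theta,1}K_z=\int(K_z\circ h)J\,d\nu=V_z(1+O(\|b\|))$. For the candidate $\hat a$, both $K_z\circ h^1$ and $K_z\circ h^2$ vanish outside $B(Tx,Cr)$. By (10), replacing $M_b\Theta$ with $\Theta_{\hat a}$ changes the integral by $O(r^{D-1}\epsilon)=O(r^{D+\beta})$.

The denominator in step 4 is therefore $V_z(1+O(r^\beta))$, and the theorem follows. ∎

### B.5 Proof of Theorem 5.6

Fix $x_0$. The numbers $\Phi(\langle\theta_j,x_0\rangle)$ are independent and uniform on $[0,1]$. Their $k$th and $(k+1)$st order statistics differ by at least $1/(2m)$ with probability $(1-1/(2m))^m\ge1/2$. The measure of a cap is Lipschitz in its angular radius. On this event, the code is therefore constant on $B(x_0,c/m)$.

Let $f_1=1$. Let $f_2\in\mathcal F$ differ from $f_1$ by a mean-zero function supported in this cap, with $\|f_2-f_1\|_\infty=c'm^{-\beta}$. On the event above, the codes have the same conditional law under both densities. Under at least one of them, the error is at least $c'm^{-\beta}/2$ with probability at least $1/4$. ∎

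### B.6 Proof of Theorem 5.7

Identify the circle with $\mathbb R/\mathbb Z$. Relabel the units cyclically, starting from $\theta_1$, and reveal this labeling to the estimator. It is independent of the spacings. Write the spacing before unit $i$ as $E_i/\Sigma$, where the $E_i$ are independent standard exponentials and $\Sigma=\sum_iE_i$. Indices are taken modulo $m$.

Cell $i$ is the arc on which units $i,\dots,i+k-1$ are active. Its length is
$$w_i=\frac{E_i+E_{i+k}}{2\Sigma}.$$
By passing to subsequences, it suffices to treat two cases: $mr$ bounded, and $mr\to\infty$.

Suppose $mr$ is bounded. The longest cell has length at least $1/m$, and at least $c\log m/m$ with high probability if $m\to\infty$. Its length divided by $r$ thus tends to infinity in probability. A blind estimate is constant on this cell. Choosing $f$ to oscillate there by a constant times the $\beta$th power of its length proves the claim.

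From now on, assume $mr\to\infty$.

**A nearly periodic perturbation.** Put $R=C_1r$, and fix an integer $N$. Let
$$\mathcal B=\{j\in\mathbb Z:\ 1\le j\le1/R,\ \operatorname{dist}(jk/m,\mathbb Z)\le1/N\}.$$
By the pigeonhole principle, $|\mathcal B|\gtrsim1/(RN)$ for large $n$. Define $\phi(u)=|\mathcal B|^{-1}\sum_{j\in\mathcal B}\cos(2\pi ju)$. Then $\|\phi\|_\infty=\phi(0)=1$ and $\|\phi'\|_\infty\lesssim1/R$. By Parseval's identity,
$$\|\phi\|_2^2\lesssim RN,\qquad\|\phi(\cdot+k/m)-\phi\|_2\lesssim\frac{\|\phi\|_2}N,\qquad\|\phi(\cdot+e)-\phi\|_2\lesssim\frac{|e|}R\|\phi\|_2.\tag{12}$$
Implicit constants in this proof do not depend on $C_1$ or $N$.

**A Lipschitz cell index.** Lift the cells to $\mathbb R$, and let $\iota(x)=i/m$ on cell $i$. Put
$$I(x)=\inf_y\{\iota(y)+8|x-y|\},\qquad e(x)=\iota(x)-I(x)\in[0,1].$$
The function $I$ is 8-Lipschitz and satisfies $I(x+1)=I(x)+1$.

The event $\Sigma\le2m$ fails with probability at most $e^{-cm}$. On this event $8w_i\ge2E_i/m$ for all $i$, so for $x$ in cell $i$,
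$$m\,e(x)\le1+\max_{0\le j<m}\sum_{l=1}^j(1-2E_{i-l}).$$
The random walk has negative drift and increments bounded above, so its maximum has an exponential tail. Using also $\mathbb Ew_i^2\lesssim m^{-2}$ and Cauchy–Schwarz, we get
$$\mathbb E\int_0^1e(x)^2dx\lesssim m^{-2},\qquad\sup_xe(x)\lesssim\lambda\ \text{ with high probability}.\tag{13}$$

Let $v$ be uniform on $\mathbb R/\mathbb Z$ and independent of everything else. Put
$$\epsilon=cR^\beta,\qquad g=1+\epsilon\,\phi(\cdot-v),\qquad f=\frac{g\circ I}{\int_0^1 g\circ I}.$$
This density has oscillation $O(\epsilon)$ and Lipschitz constant $O(\epsilon/R)$. It lies in $\mathcal F$ for a small enough $c$ and large $n$. Choose $C_1$ so that $\epsilon/20\ge C_*r^\beta$.

**The information bound.** Reveal also $\tilde E_i=g(i/m)E_i$. Let $\mathbb P_v$ be the joint law of $\tilde E$ and the codes, given $v$. Under a reference law $\mathbb Q$, let the $\tilde E_i$ be independent standard exponentials. Given them, draw $n$ independent cells with probabilities $\tilde p_i\propto\tilde E_i+\tilde E_{i+k}$.

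The divergence between the two laws of $\tilde E$ is $O(\epsilon^2\sum_i\phi(i/m-v)^2)$. Its mean over $v$ is $O(\epsilon^2m\|\phi\|_2^2)$.

Under $\mathbb P_v$, the true cell probabilities are $p_i\propto w_i\bar g_i$, where $\bar g_i$ is the average of $g\circ I$ on cell $i$. Also $\tilde p_i\propto w_i\tilde g_i$, where $\tilde g_i$ is a convex combination of $g(i/m)$ and $g((i+k)/m)$. All these values of $g$ lie in $[1/2,2]$. Bounding KL divergence by chi-squared divergence gives
$$\mathrm{KL}(p\,\|\,\tilde p)\lesssim\sum_iw_i(\bar g_i-\tilde g_i)^2\lesssim\int_0^1(g\circ I-g\circ\iota)^2+\sum_iw_i\Big(g\big(\tfrac{i+k}m\big)-g\big(\tfrac im\big)\Big)^2 .$$
Average first over $v$, and then use (12) and (13). The chain rule and $nr^{2\beta+1}=\log n$ yield
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_v\|\mathbb Q)\lesssim\epsilon^2RN\Big(m+\frac n{N^2}+\frac n{(mR)^2}\Big)\lesssim C_1^{2\beta+1}\Big(\frac1N+o(1)\Big)\log n.\tag{14}$$

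**Reduction to locating $v$.** Let $\hat\imath$ be a cell on which the estimate is largest. If $\|\hat f-f\|_\infty\le\epsilon/20$, then $f$ is within $\epsilon/10$ of its maximum on that cell. Since $I$ is onto, $\phi(I(x)-v)\ge4/5$ there. On the event in (13), it follows that $\hat\imath/m-v$ lies in the $C\lambda$-neighborhood $\mathcal N$ of $\{\phi\ge4/5\}$.

Each point of $\{\phi\ge4/5\}$ is the center of an interval of length $cR$ inside $\{\phi\ge1/2\}$. The latter set has measure at most $4\|\phi\|_2^2\lesssim RN$. Thus $O(N)$ intervals of length $R$ cover $\{\phi\ge4/5\}$, and for large $n$,
$$|\mathcal N|\le CN(R+\lambda)\le n^{-1/4}.$$

When $v$ is independent of data drawn from $\mathbb Q$, the event $\hat\imath/m-v\in\mathcal N$ has probability $|\mathcal N|$. Fano's inequality and (14) therefore give
$$\Pr\big(\|\hat f-f\|_\infty\le C_*r^\beta\big)\le\frac{\mathbb E_v\mathrm{KL}(\mathbb P_v\|\mathbb Q)+\log2}{\log(1/|\mathcal N|)}+o(1)\lesssim\frac{C_1^{2\beta+1}}N+o(1).$$
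This is an average over $v$, so some fixed $v$ satisfies the same bound. For that $v$, the density is a function of $n$ and $\Theta$. Since $N$ is arbitrary, the theorem follows. ∎
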